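\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\trans}{\mathit{trans}}
\newcommand{\set}[1]{\{#1\}}

\title{A Direct Completeness Proof for\\ the Logic of Boolean Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the logic of coalition structures over a finite set of players that underlies the \emph{Boolean hedonic games} of Aziz, Harrenstein, Lang, and Wooldridge. Its axioms are the propositional tautologies and transitivity, and its only rule is modus ponens. We give a short proof of their completeness theorem, for arbitrary sets of premises, by writing down the required derivation. The proof needs no maximal consistent sets, truth lemma, deduction theorem, or compactness theorem. It treats partitions as valuations, and this view also shortens the proofs of their characterisations of individual rationality, Nash stability, core and strict core stability, and envy-freeness.
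\end{abstract}

\section{Introduction}

In a hedonic game, finitely many players are divided into coalitions, and each player judges the result by her own coalition alone \citep{DG80,BJ02}. A player can belong to exponentially many coalitions, which has motivated the use of logical languages to describe preferences \citep{EW09}. For players who merely approve or disapprove of each coalition, \citet{AHLW15} proposed a propositional language with an atom~$ij$ for the statement that $i$ and~$j$ are together. Partitions serve as models, and both goals and solution concepts become formulas.

Their Theorem~1 states that the tautologies, the transitivity of being together, and modus ponens derive exactly those consequences of a set of premises that hold over partitions. The proof they sketch is a Lindenbaum construction. If a formula is not derivable, its negation is consistent with the premises. One extends this set to a maximal consistent theory, extracts a partition, and shows by induction that the partition satisfies precisely the formulas in the theory.

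In this paper, we prove the same theorem directly. Every valuation that falsifies the conclusion must falsify a premise or a transitivity axiom. We pick one such formula for each of these finitely many valuations and put the chosen formulas in front of the conclusion as antecedents. The result is a tautology, and hence an axiom, from which modus ponens recovers the conclusion. Section~\ref{sec:logic} contains the entire proof. Sections~\ref{sec:subst} and~\ref{sec:solutions}, which are not needed for it, give short proofs of the results of \citeauthor{AHLW15} on deviations and on the five solution concepts defined by them. Section~\ref{sec:related} identifies the standard ideas we use and compares the proofs.

\section{Preliminaries}

We adopt the notation of \citet{AHLW15}. Numbered results of those authors always refer to this version of their paper.

\paragraph{Coalitions and Partitions}
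Let $N$ be a finite set of $n\ge2$ players. (With fewer players the language below is empty.) A \emph{partition}~$\pi$ is a family of pairwise disjoint subsets of~$N$, called \emph{coalitions}, whose union is~$N$. By convention, $\emptyset\in\pi$. The coalition containing player~$i$ is~$\pi(i)$.

\paragraph{Deviations}
For $T\subseteq N$, let $\pi|_{-T}=\set{S\setminus T: S\in\pi}$. For $S\in\pi|_{-T}$, the partition in which the members of~$T$ have moved to~$S$ is
\[
  \pi[T\to S]=(\pi|_{-T}\setminus\set S)\cup\set{S\cup T,\emptyset}.
\]
We drop the braces when $T=\set i$. Finally, $\pi[i\rightleftarrows j]$ is the image of~$\pi$ under the transposition of $i$ and~$j$.

\section{A Logic for Coalition Structures}\label{sec:logic}

We first recall the logic of \citet{AHLW15} and then prove that it is sound and complete.

\paragraph{Syntax}
The set~$V$ contains one variable for each unordered pair of distinct players, written both as~$ij$ and as~$ji$. The language~$L_N$ is generated from~$V$ by $\neg$ and~$\vee$, with $\top$, $\bot$, $\wedge$, and~$\to$ as the customary abbreviations.

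\paragraph{Semantics}
A \emph{valuation}~$v$ assigns a truth value to each variable, and $v\models\varphi$ is defined by the classical truth tables. There are finitely many valuations, and a \emph{tautology} is a formula that all of them satisfy.

A partition~$\pi$ satisfies~$ij$ if $\pi(i)=\pi(j)$, and it evaluates compound formulas by the same truth tables. We can therefore identify~$\pi$ with the valuation that makes exactly these variables true. For $\Psi\subseteq L_N$, we write $\Psi\models\varphi$ if every \emph{partition} that satisfies all members of~$\Psi$ also satisfies~$\varphi$.

\paragraph{Axiomatisation}
The system~$\PP$ has two kinds of axioms:
\begin{enumerate}[label=(A\arabic*),start=0,leftmargin=3.5em]
  \item every tautology in $L_N$;
  \item $ij\wedge jk\to ik$, for pairwise distinct $i,j,k\in N$.
\end{enumerate}
We write $\Psi\vdash_\PP\varphi$ if $\varphi$ can be obtained from axioms and members of~$\Psi$ by finitely many applications of modus ponens.

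The only fact about partitions that we need is the following familiar one.

\begin{lemma}\label{lem:partition}
A valuation is a partition if and only if it satisfies every instance of~\textup{(A1)}.
\end{lemma}

\begin{proof}
Given~$v$, let $i\sim j$ mean that $i=j$ or $v\models ij$. Then $v$ is a partition just when $\sim$ is an equivalence relation. The relation is always reflexive and symmetric. That $i\sim j\sim k$ implies $i\sim k$ is automatic if two of the three players coincide, and is what (A1) says otherwise.
\end{proof}

\begin{theorem}[Completeness; \citealp{AHLW15}]\label{thm:completeness}
For every set $\Psi\subseteq L_N$, finite or infinite, and every $\varphi\in L_N$,
\[
  \Psi\vdash_\PP\varphi\quad\text{if and only if}\quad\Psi\models\varphi.
\]
\end{theorem}

\begin{proof}
Every partition satisfies the axioms, and modus ponens preserves truth. Hence $\Psi\vdash_\PP\varphi$ implies $\Psi\models\varphi$.

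Conversely, assume $\Psi\models\varphi$, and let $v_1,\dots,v_m$ be all the valuations that falsify~$\varphi$. None of them is a partition satisfying~$\Psi$. So, by Lemma~\ref{lem:partition}, each~$v_r$ falsifies some formula~$\chi_r$ that is an instance of~(A1) or a member of~$\Psi$. Thus every valuation satisfies~$\varphi$ or falsifies some~$\chi_r$, which is to say that
\begin{equation}\label{eq:taut}
  \chi_1\to(\chi_2\to\cdots\to(\chi_m\to\varphi)\cdots)
\end{equation}
is a tautology. (For $m=0$, this formula is $\varphi$ itself.) It is an axiom by~(A0), and $m$ applications of modus ponens yield~$\varphi$.
\end{proof}

Note that the last step does not invoke the completeness of any propositional calculus. Formula~\eqref{eq:taut} is an axiom by the definition of~$\PP$.

\begin{example}
Let $N=\set{1,2,3}$, $\Psi=\set{12,\neg13}$, and $\varphi=\neg23$. Four valuations falsify~$\varphi$. Two of them falsify the premise~$12$. A third makes all variables true and falsifies the premise~$\neg13$. The fourth makes just $12$ and~$23$ true and falsifies a transitivity axiom. With the repeated antecedent omitted, \eqref{eq:taut} becomes
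\[
  12\to\big(\neg13\to((12\wedge23\to13)\to\neg23)\big),
\]
and three applications of modus ponens give~$\neg23$.
\end{example}

As the derivation is explicit, we can also count the premises it needs.

\begin{corollary}
Suppose that exactly $d$ partitions falsify~$\varphi$. If $\Psi\models\varphi$, then $\varphi$ has a derivation that uses one instance of~\textup{(A0)} and at most $d$ members of~$\Psi$. For some $\Psi$ with $\Psi\models\varphi$, no derivation uses fewer than $d$ members of~$\Psi$.
\end{corollary}

\begin{proof}
For the first claim, choose $\chi_r$ to be an instance of~(A1) whenever $v_r$ is not a partition. For the second, let $\delta_\pi$ be the conjunction of all literals true in~$\pi$, and let $\Psi$ consist of the formulas~$\neg\delta_\pi$ for the $d$ partitions~$\pi$ that falsify~$\varphi$. Then $\Psi\models\varphi$. Each such~$\pi$ satisfies $\Psi\setminus\set{\neg\delta_\pi}$, so by soundness no premise can be omitted.
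\end{proof}

\section{Substitution and Deviation}\label{sec:subst}

\citet{AHLW15} connect deviations with substitutions in their Lemmas~1--3. Once partitions are valuations, these connections can be checked on the variables alone.

\paragraph{Substitution}
A \emph{substitution} is a map $\sigma\colon V\to L_N$. The formula~$\varphi\sigma$ is obtained from~$\varphi$ by simultaneously replacing each variable~$p$ by~$\sigma(p)$. For a valuation~$v$, let $v^\sigma$ be the valuation that makes~$p$ true just when $v\models\sigma(p)$. We have the standard identity
\begin{equation}\label{eq:subst}
  v\models\varphi\sigma\quad\text{if and only if}\quad v^\sigma\models\varphi.
\end{equation}
It holds for variables by definition, and it is preserved by $\neg$ and~$\vee$.

\paragraph{Characterising deviations}
Let $i\ne j$ be players, $B\subseteq N\setminus\set i$, and $T\subseteq N$. We use four substitutions, each of which fixes the variables not mentioned.
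\begin{itemize}
  \item $\alpha_{i,B}$ sends $ik$ to $\top$ if $k\in B$, and to $\bot$ if $k\notin B$.
  \item $\mu_{i,j}$ sends $ij$ to $\top$, and $ik$ to $jk$ for $k\notin\set{i,j}$.
  \item $\beta_T$ sends $kl$ to $\top$ if both players are in~$T$, and to $\bot$ if exactly one is.
  \item $\tau_{i,j}$ sends $kl$ to $t(k)t(l)$, where $t$ is the transposition of $i$ and~$j$.
\end{itemize}

\begin{lemma}\label{lem:deviation}
For every partition~$\pi$,
\begin{enumerate}[label=\textup{(\roman*)}]
  \item $\pi^{\alpha_{i,B}}$ is a partition if and only if $B\in\pi|_{-i}$, and it then equals $\pi[i\to B]$;
  \item $\pi^{\mu_{i,j}}=\pi[i\to\pi(j)\setminus\set i]$;
  \item $\pi^{\beta_T}=\pi[T\to\emptyset]$;
  \item $\pi^{\tau_{i,j}}=\pi[i\rightleftarrows j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The valuation $\pi^{\alpha_{i,B}}$ agrees with~$\pi$ on the pairs that avoid~$i$, and makes $ik$ true exactly for $k\in B$. If $B\in\pi|_{-i}$, this also describes $\pi[i\to B]$. Conversely, if the valuation is a partition~$\rho$, then $B=\rho(i)\setminus\set i\in\rho|_{-i}=\pi|_{-i}$.

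(ii) The valuation $\pi^{\mu_{i,j}}$ fits the description in~(i) with $B=\pi(j)\setminus\set i$.

(iii) Both sides make the pairs inside~$T$ true, make the pairs with exactly one member in~$T$ false, and agree with~$\pi$ on the rest.

(iv) Both sides make $kl$ true just when $\pi(t(k))=\pi(t(l))$.
\end{proof}

Let $\trans$ be the conjunction of all instances of~(A1). By Lemma~\ref{lem:partition}, Lemma~\ref{lem:deviation}(i), and~\eqref{eq:subst},
\begin{equation}\label{eq:move}
  \pi\models(\varphi\wedge\trans)\alpha_{i,B}
  \quad\text{if and only if}\quad
  B\in\pi|_{-i}\text{ and }\pi[i\to B]\models\varphi.
\end{equation}
This is Lemma~1 of \citet{AHLW15}, whose first part is the case $\varphi=\top$. Their Lemmas~2 and~3 are parts (iii) and~(iv) combined with~\eqref{eq:subst}.

They express that player~$i$ can bring about~$\varphi$ by the first of the following two formulas. The second has only $n$ disjuncts and size $O(n|\varphi|)$, counting each variable as one symbol.
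\[
  \hat\exists i\,\varphi=\bigvee_{B\subseteq N\setminus\set i}(\varphi\wedge\trans)\alpha_{i,B},
  \qquad
  D_i\varphi=\varphi\alpha_{i,\emptyset}\vee\bigvee_{j\ne i}\varphi\mu_{i,j}.
\]

\begin{proposition}\label{prop:exists}
For every partition~$\pi$, player~$i$, and $\varphi\in L_N$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
  \item $\pi[i\to S]\models\varphi$ for some $S\in\pi|_{-i}$;
  \item $\pi\models\hat\exists i\,\varphi$;
  \item $\pi\models D_i\varphi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions (i) and~(ii) are equivalent by~\eqref{eq:move}. The members of~$\pi|_{-i}$ are $\emptyset$ and the sets $\pi(j)\setminus\set i$ with $j\ne i$. So (i) and~(iii) are equivalent by~\eqref{eq:subst} and the first two parts of Lemma~\ref{lem:deviation}.
\end{proof}

\section{Characterising Solutions}\label{sec:solutions}

We now recover the formulas that \citet{AHLW15} give for the solution concepts defined by deviations.

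\paragraph{Boolean hedonic games}
A \emph{Boolean hedonic game} $(N,\gamma_1,\dots,\gamma_n)$ gives each player~$i$ a goal $\gamma_i\in L_N$. Player~$i$ \emph{weakly prefers} $\pi$ to~$\rho$ if $\rho\models\gamma_i$ implies $\pi\models\gamma_i$. She \emph{strictly prefers} $\pi$ to~$\rho$ if $\pi\models\gamma_i$ and $\rho\not\models\gamma_i$. These preferences are hedonic when the truth of~$\gamma_i$ in~$\pi$ depends only on~$\pi(i)$, although the argument below does not require this.

\paragraph{Solution concepts}
A partition~$\pi$ is \emph{individually rational} if every player~$i$ weakly prefers it to $\pi[i\to\emptyset]$. It is \emph{Nash stable} if every~$i$ weakly prefers it to $\pi[i\to S]$ for all $S\in\pi|_{-i}$, and \emph{envy-free} if every~$i$ weakly prefers it to $\pi[i\rightleftarrows j]$ for all $j\ne i$. A nonempty group~$T$ \emph{blocks}~$\pi$ if all its members strictly prefer $\pi[T\to\emptyset]$ to~$\pi$. It \emph{weakly blocks}~$\pi$ if all its members weakly prefer $\pi[T\to\emptyset]$ to~$\pi$ and at least one does so strictly. A partition without blocking groups is \emph{core stable}, and one without weakly blocking groups is \emph{strict core stable}.

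\begin{proposition}
Let $(N,\gamma_1,\dots,\gamma_n)$ be a Boolean hedonic game. A partition has a property on the left below if and only if it satisfies the formula on the right, where $T$ ranges over the nonempty subsets of~$N$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{ll}
  \text{individually rational} & \bigwedge_{i}(\gamma_i\alpha_{i,\emptyset}\to\gamma_i)\\
  \text{Nash stable} & \bigwedge_{i}\big((\hat\exists i\,\gamma_i)\to\gamma_i\big)\\
  \text{core stable} & \bigwedge_{T}\bigvee_{i\in T}(\gamma_i\beta_T\to\gamma_i)\\
  \text{strict core stable} & \bigwedge_{T}\big(\bigvee_{i\in T}(\gamma_i\wedge\neg\gamma_i\beta_T)\vee\bigwedge_{i\in T}(\gamma_i\beta_T\to\gamma_i)\big)\\
  \text{envy-free} & \bigwedge_{i\ne j}(\gamma_i\tau_{i,j}\to\gamma_i)
\end{array}
\]
For Nash stability, $\hat\exists i\,\gamma_i$ may be replaced by $D_i\gamma_i$, which gives a formula of size $O(n\sum_i|\gamma_i|)$.
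\end{proposition}

\begin{proof}
A partition is Nash stable just when every player who can achieve her goal by moving has achieved it already. Both formulas for Nash stability thus follow from Proposition~\ref{prop:exists}.

For the other rows, suppose that $\pi$ and~$\pi^\sigma$ are partitions. By~\eqref{eq:subst},
\[
\begin{array}{lll}
  \text{$i$ weakly prefers $\pi$ to $\pi^\sigma$} & \text{iff} & \pi\models\gamma_i\sigma\to\gamma_i,\\
  \text{$i$ strictly prefers $\pi$ to $\pi^\sigma$} & \text{iff} & \pi\models\gamma_i\wedge\neg\gamma_i\sigma.
\end{array}
\]
By Lemma~\ref{lem:deviation}, the choices $\sigma=\alpha_{i,\emptyset}$ and $\sigma=\tau_{i,j}$ give individual rationality and envy-freeness. Finally, take $\sigma=\beta_T$. The group~$T$ fails to block~$\pi$ just when some member weakly prefers $\pi$ to~$\pi^\sigma$. It fails to block weakly just when some member strictly prefers $\pi$ to~$\pi^\sigma$ or all members weakly prefer $\pi$ to~$\pi^\sigma$. This gives the two remaining rows.
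\end{proof}

\section{Related Work and Conclusions}\label{sec:related}

The logic, the statement of Theorem~\ref{thm:completeness}, the use of substitutions to describe deviations, and the five tabulated characterisations are due to \citet{AHLW15}. Lemma~\ref{lem:partition} is the usual correspondence between partitions and equivalence relations, which their proof also uses. In propositional form it underlies the encodings of equality studied by \citet[Section~3.3]{BV02}.

Written out in full, the Lindenbaum proof of Theorem~\ref{thm:completeness} needs four things besides that correspondence. These are a deduction argument showing that $\Psi\cup\set{\neg\varphi}$ is consistent, the extension to a maximal consistent set, the closure properties of such sets, and the truth lemma. Our proof replaces all four by the observation that \eqref{eq:taut} is a tautology.

The closest earlier argument known to us is the textbook one for calculi that have all tautologies as axioms \citep[Theorem~24B]{End01}. It obtains finitely many premises and axioms from the compactness theorem, and then detaches them from a nested implication. Together with Lemma~\ref{lem:partition}, it too would prove Theorem~\ref{thm:completeness}, and we have borrowed its final step. Our saving over that route is the compactness theorem: choosing one formula for each falsifying valuation both supplies the antecedents and shows that the implication is a tautology. That compactness becomes elementary over finitely many variables is folklore. What we offer is therefore a shorter proof of this theorem from standard ingredients, and we claim no new general technique.

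In Section~\ref{sec:subst}, the saving comes from applying a substitution to the partition and asking whether the resulting valuation is again a partition. This removes the case analysis over the conjuncts of~$\trans$ in Lemma~1 of \citet{AHLW15}. The formula based on~$D_i$ has polynomial size, whereas their formula for Nash stability has exponentially many disjuncts. We claim no priority for the smaller encoding, as we have not compared it with the full texts of later work. That work includes the conference version of their paper \citep{AHLW16}, the complexity analysis of \citet{Pet16}, and the algorithms of \citet{CNHJ26} for Nash stability under membership rights.

Finally, the proof of Theorem~\ref{thm:completeness} uses only two properties of the setting: there are finitely many valuations, and the axioms other than~(A0) single out the intended models among them. It thus applies equally to restricted classes of partitions of a finite set of players. For instance, adding the axioms $\neg(ij\wedge ik)$, for pairwise distinct $i$, $j$, and~$k$, gives a sound and complete logic for partitions into coalitions of at most two players.

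\end{document}
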